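# Optimally Securing Multi-Agent Systems by Randomized Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager agent must choose one of $m$ responses to a subtask, and up to $f$ of them are malicious. The *loss* of a response is one minus its cosine similarity to the ground truth. Wang, Chen, and Gong assume that each benign loss reaches $\epsilon$ with probability below $\tau(\epsilon)=\exp(-\epsilon^2/2\sigma^2)$. They prove that the loss of their rule SecMAS reaches $\epsilon$ with probability below $m\,\tau(\epsilon/C^2)$, where $C^2\ge 9$.

Under the same assumption, we give a randomized rule, PeelMAS, for which this probability is $O\big(\tau(\epsilon)+\frac fm\,\tau(\epsilon/K)\big)$ when $m\ge 3f$, where $K=2(m-f)/(m-2f)$. When $f$ divides $m$, this is optimal up to an absolute constant factor for every $\epsilon\in(0,1)$, and no deterministic selection rule obtains the factor $f/m$. For all $m>2f$, we also show that the best possible ratio between the expected loss of the output and that of a benign agent is exactly $(m-f)/(m-2f)$. This ratio tends to $1$ as $f/m\to0$, whereas every deterministic selection rule has ratio above $2$.

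## 1 Introduction

A multi-agent system can protect a subtask by assigning it to several agents and keeping one of their responses. Wang, Chen, and Gong [1] proposed SecMAS, which makes this choice by applying Krum [2] to the response embeddings. Let $L$ be the loss of the chosen response. Their main theorem states, for $m\ge 2f+2$, that

$$
\Pr(L\ge\epsilon)<m\,\tau(\epsilon/C^2),\qquad C=1+2\sqrt{\frac{m-f-2}{m-2f-1}}. \tag{1}
$$

This bound is much weaker than the assumption on a single benign agent. It inflates the loss by a factor of at least $9$, and its prefactor grows as benign agents are added. A sharper analysis cannot fully close the gap, because even one malicious agent can double the loss of any deterministic selection rule.

We overcome this barrier by randomizing the selection. Our rule PeelMAS removes weight from the extreme responses and samples from what remains. For $0<\epsilon<1$, it achieves

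$$
\Pr(L\ge\epsilon)\le K\,\tau(\epsilon)+\frac{14f}{m-2f}\,\tau(\epsilon/K),\qquad K=\frac{2(m-f)}{m-2f}. \tag{2}
$$

The first term decays like the tail of one benign agent. The second is the cost of the attack, and its coefficient shrinks as benign agents are added. As in [1], the benign responses may be arbitrarily dependent.

This paper makes three contributions.

- We prove (2), and show that it is optimal within an absolute constant factor whenever $f$ divides $m$.
- We determine the optimal expected-loss ratio for every $m>2f$. When $f$ divides $m$, every deterministic selection rule is worse by a factor of at least $2$.
- For independent benign agents, we gain a further factor $m-f$ in the error exponent. This is also optimal when $f$ divides $m$.

## 2 Background on Multi-Agent Systems

In each iteration of the framework of [1], the manager delegates a subtask to a group, collects the responses, and aggregates them. The guarantees concern one iteration, so we drop the iteration index.

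**Embeddings:** The normalized embeddings of the responses are unit vectors $x_1,\dots,x_m\in\mathbb R^D$. The ground-truth solution has unit embedding $x^*$, which the manager does not know. Response $k$ has loss

$$
\ell_k=1-\langle x_k,x^*\rangle=\tfrac12\|x_k-x^*\|^2\in[0,2].
$$

**Aggregation:** A *selection rule* maps the embeddings, possibly at random, to an index $I$. Its loss is $L=\ell_I$. SecMAS with fixed tie-breaking is a deterministic selection rule.

**Notations:** Throughout, $1\le f<m/2$, and

$$
h=m-f,\qquad g=m-2f,\qquad K=2h/g.
$$

We write $s_+=\max(s,0)$ and $w(S)=\sum_{k\in S}w_k$.

## 3 Threat Model

**Attacker's goal:** An untargeted attacker wants $L$ to be large. A targeted attacker wants $x_I$ to be close to a chosen unit vector $x^{\mathrm{tar}}$.

**Attacker's capability:** A fixed, unknown set of at most $f$ agents is malicious. These agents may collude and submit any responses.

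**Attacker's background knowledge:** The attacker knows the rule, the ground truth, and all benign responses. Only the manager's random draw is hidden.

An *instance* thus consists of $x^*$, the malicious set, and a joint distribution of $x_1,\dots,x_m$.

## 4 The Simplex Attack

Our main lower bounds use an input on which every block of agents could equally well be the malicious one. It adapts the regular-simplex examples of Hsu and Sabato [3] to cosine similarity. Put

$$
N=\lceil m/f\rceil\ge3,\qquad K_0=\frac{2(N-1)}{N-2}\in(2,4].
$$

Since $m/f\le N\le m/f+1$, we have $1\le K/K_0\le 1+f^2/(mg)$. If $f$ divides $m$, then $K_0=K$.

Split the agents into $N$ nonempty blocks of size at most $f$. Suppose $D\ge N$. Choose unit vectors $v_1,\dots,v_N$ with pairwise inner products $-1/(N-1)$, and a unit vector $v_0$ orthogonal to them. For $y\in[0,1]$, define

$$
a_j(y)=\sqrt{1-y}\,v_0+\sqrt y\,v_j,\qquad u_j(y)=\sqrt{1-y}\,v_0-\sqrt y\,v_j.
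$$

In the *simplex input* with parameter $y$, every agent of block $j$ reports $a_j(y)$. We have

$$
1-\langle a_j,u_j\rangle=2y,\qquad 1-\langle a_i,u_j\rangle=2y/K_0\quad(i\ne j). \tag{3}
$$

So if $x^*=u_j(y)$ and block $j$ is malicious, the malicious loss is $K_0$ times the benign loss. The input reveals nothing about $j$.

## 5 PeelMAS: A Randomized Secure Aggregation Rule

**Intuition:** Consider the shortest convex combination of a set of embeddings. Whatever $x^*$ is, the average loss under its coefficients is at least half of the largest loss in the set. Removing two units of weight according to these coefficients therefore pays for one malicious response, even if all the removed weight is benign.

**Our aggregation rule PeelMAS:** The rule PeelMAS$(b,\gamma)$ has a budget $b\in[2f,m)$ and a tilt $\gamma\ge0$.

**Step I: peeling.** Start with $w_k=1$ for all $k$. Call $k$ *active* while $w_k>0$. As long as $\sum_kw_k>m-b$, perform the following round.

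1. Find a probability vector $\lambda$ on the active indices that minimizes $\|\sum_k\lambda_kx_k\|$. Ties are broken by any fixed measurable convention.
2. Replace $w$ by $w-\theta\lambda$. Here $\theta$ is the largest value that keeps every weight nonnegative and the total weight at least $m-b$.

Each round except the last sets a new weight to zero. Step I therefore solves at most $\lceil b\rceil$ convex quadratic programs in at most $m$ variables.

**Step II: scoring.** Put $p_k=w_k/(m-b)$ and $z=\sum_kp_kx_k$. Define

$$
\rho_k=\frac{1-\langle x_k,z\rangle}{1-\|z\|^2}, \tag{4}
$$

with $\rho_k=1$ if $\|z\|=1$. Central responses have small scores.

**Step III: sampling.** Put $\varphi_k=(1+\gamma(1-\rho_k))_+$. Select response $k$ with probability

$$
q_k=\frac{p_k\varphi_k}{\sum_jp_j\varphi_j}.
$$

Appendix A shows that the denominator is at least $1$.

## 6 Security Guarantee of PeelMAS

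### 6.1 Quantifying the Performance of Benign Agents

We use the assumption of [1] without change.

**Assumption 1 (Quality of Benign Responses).** For some $\sigma>0$, every benign $k$ satisfies $\Pr(\ell_k\ge s)<\tau(s)=\exp(-s^2/2\sigma^2)$ for all $0<s<1$.

### 6.2 Security against Untargeted Attacks

Our main theorem bounds the failure probability. Write $\gamma_\epsilon=\epsilon^2/(K\sigma)^2$.

**Theorem 1 (Failure Probability of PeelMAS).** *Suppose Assumption 1 holds and $0<\epsilon<1$.*

*(a) PeelMAS$(f+m/2,\,0)$ always satisfies $L\le\frac{2m}{g}\max_{k\text{ benign}}\ell_k$. Moreover,*

$$
\Pr(L\ge\epsilon)\le K\,\tau(\epsilon)+\frac{12f}{g}\,\tau\Big(\frac{g\epsilon}{2m}\Big).
$$

*(b) PeelMAS$(2f,\gamma_\epsilon)$ satisfies*

$$
\Pr(L\ge\epsilon)\le\frac hg\Big(1+\frac{\gamma_\epsilon}{2}\Big)\tau(\epsilon)+\frac{3f}{g}\,\tau(\epsilon/K).
$$

*(c) Using the parameters of (a) when $\gamma_\epsilon\le m/(8f)$, and those of (b) otherwise, gives (2).*

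*Proof.* Given in Appendix B. ∎

The rule in (a) depends on neither $\epsilon$ nor $\sigma$, and it already improves (1) for every admissible $m$ and $f$. Indeed, a union bound gives (1) with $2m/g$ in place of $C^2$, and for $g\ge2$,

$$
\frac{2m}{g}=2+\frac{4f}{g}\le4+\frac{4(f-1)}{g-1}\le C^2-5.
$$

We next bound the expected loss.

**Theorem 2 (Expected Loss of PeelMAS).** *For every input, every $x^*$, and every set $H$ of $m-f$ indices, PeelMAS$(2f,0)$ satisfies*

$$
\sum_{k=1}^m q_k\ell_k\le\frac1{m-2f}\sum_{k\in H}\ell_k.
$$

*Hence, if every benign agent has expected loss at most $\mu$, then $\mathbb EL\le\frac{m-f}{m-2f}\,\mu$. Under Assumption 1, one may take $\mu=\sigma\sqrt{\pi/2}+\tau(1)$.*

*Proof.* Given in Appendix C. ∎

If the benign responses are independent, the failure probability decays much faster.

**Theorem 3 (Independent Benign Agents).** *Suppose Assumption 1 holds, the benign embeddings are independent, and $0<\epsilon\le1/2$. Then PeelMAS$(2f,h\gamma_\epsilon)$ satisfies*

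$$
\Pr(L\ge\epsilon)\le\Big[\big(2+\sqrt{2\pi\gamma_\epsilon}\big)\,\tau(\epsilon/K)\Big]^{m-f}.
$$

*Proof.* Given in Appendix D. ∎

### 6.3 Security against Targeted Attacks

The untargeted bounds transfer to targeted attacks. Randomization also limits the chance of returning any malicious text, however benign its embedding looks.

**Theorem 4 (Security of PeelMAS against Targeted Attacks).** *On every input, PeelMAS$(b,\gamma)$ selects a malicious response with probability at most $f(1+\gamma/2)/(m-b)$. Further, let $\Delta=1-\langle x^*,x^{\mathrm{tar}}\rangle$. For $0<\epsilon\le\Delta$,*

$$
\Pr\Big(\langle x_I,x^{\mathrm{tar}}\rangle\ge1-(\sqrt\Delta-\sqrt\epsilon)^2\Big)\le\Pr(L\ge\epsilon),
$$

*so the bounds of Theorems 1 and 3 apply to this event under their respective hypotheses.*

*Proof.* Given in Appendix E. ∎

### 6.4 Optimality

**Theorem 5 (Limits of All Selection Rules).** *Let $D\ge N$ and $0<\epsilon<1$, and fix any selection rule.*

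*(a) Over instances satisfying Assumption 1,*

$$
\sup\Pr(L\ge\epsilon)\ge\max\Big\{\tau(\epsilon),\ \frac1N\,\tau(\epsilon/K_0)\Big\}.
$$

*For a deterministic rule, the supremum is at least $\tau(\epsilon/K_0)$. If $f$ divides $m$, the supremum over such instances with independent benign embeddings is at least $\tau(\epsilon/K)^{m-f}/N$.*

*(b) For $0<\mu\le g/h$, there is an instance in which every benign agent has expected loss $\mu$ and $\mathbb EL\ge(h/g)\mu$. For a deterministic rule, there is also such an instance with $\mathbb EL\ge K_0\mu$.*

*(c) Over instances satisfying Assumption 1, $\sup\mathbb EL\ge\frac{K_0}{2}\int_0^{1/2}\tau(s)\,ds$.*

*Proof.* Given in Appendix F. ∎

By (b), the ratio in Theorem 2 is exactly optimal for all $m>2f$. Now suppose that $f$ divides $m$. Then $K=K_0\le4$ and $f/g\le3/N$, which has three consequences.

- The bound (2) is within a factor $4+14\cdot3=46$ of the best possible. The minimax failure probability is $\Theta\big(\tau(\epsilon)+\frac fm\tau(\epsilon/K)\big)$, uniformly in $m,f,\sigma$, and $\epsilon\in(0,1)$.
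- The minimax expected loss under Assumption 1 is $(1+o(1))\frac{m-f}{m-2f}\,\sigma\sqrt{\pi/2}$ as $\sigma\to0$.
- With independent benign agents and fixed $m,f$, and $\epsilon\le1/2$, the minimax failure probability is $\exp\big(-(1+o(1))\frac{(m-f)\epsilon^2}{2K^2\sigma^2}\big)$ as $\sigma\to0$.

## 7 Numerical Evaluation of the Bounds

The table gives the loss that can be certified with 99% confidence, to one decimal place, for $\sigma\le0.02$. The first row is the default configuration of [1]. The entries come from the formulas above; we ran no experiments with language models.

| $(m,f)$ | SecMAS, by (1) | PeelMAS, by Theorem 1(b) | Lower bound, deterministic rules | Lower bound, all selection rules |
|---|---|---|---|---|
| $(10,2)$ | $37.8\sigma$ | $8.1\sigma$ | $8.1\sigma$ | $6.5\sigma$ |
| $(100,2)$ | $38.9\sigma$ | $4.1\sigma$ | $6.2\sigma$ | $3.0\sigma$ |

The expected-loss ratios of PeelMAS$(2f,0)$ in these two configurations are $4/3$ and $49/48$. Deterministic rules have ratios of at least $8/3$ and $49/24$.

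## 8 Related Work

**Secure aggregation in multi-agent systems:** The model and Assumption 1 come from [1], the closest work. Ertan et al. [4] add noise to claim counts to bound the influence of misbehaving agents. They prove that their certificate, which does not concern embedding loss, requires randomness. Zhang et al. [5] show that malicious messages can evade defenses by having embeddings near benign ones. The first part of Theorem 4 still applies to such messages.

**Selection in metric spaces:** Following Nemirovsky and Yudin, Hsu and Sabato [3] select the input with the smallest median distance to the inputs. If a majority lies within distance $r$ of the truth, the output lies within $3r$. This is a factor $9$ in cosine loss. They also use simplices for lower bounds on deterministic selection, and we do not claim that obstruction as new.

**Federated learning and secure aggregation:** Allouah et al. [6] call a rule $(f,\kappa)$-robust if its squared distance to the benign mean is at most $\kappa$ times the benign variance. For a selection rule, Cauchy–Schwarz then bounds $L$ by $1+\kappa$ times the average benign loss. Bareilles et al. [7] prove $\kappa\le(1+\sqrt2)^2h/g$ for a version of Krum. This gives a loss ratio of about $1+5.83\,h/g$, against $h/g$ in Theorem 2. The first claim of Theorem 5(b) is a randomized, spherical counterpart of the lower bound $\kappa\ge f/g$ in [6]. Cambus et al. [8] study guarantees relative to the smallest ball enclosing the benign vectors. Their optimal rule can output a new vector, which need not correspond to any response.

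**Sources of the techniques:** Peeling extreme points is classical, as in ellipsoidal trimming [9]. Gradually lowering weights, and charging the benign weight lost against the malicious weight removed, is the idea behind filtering in robust statistics [10]. Bounding a tail by a hinge function at the cost of a factor $e$ is a known device; see Pinelis [11].

## 9 Conclusion, Limitations, and Future Work

Under the assumption of [1], randomized selection reduces the loss factor from $C^2$ to $K$. For $m\ge3f$, it also reduces the prefactor of the slowly decaying term from $m$ to $O(f/m)$. In expectation, it attains the optimal ratio $K/2$.

When $f$ does not divide $m$, our upper and lower tail bounds differ in scale by $K/K_0\le1+f^2/(mg)$. This gap is large near $f=m/2$, and for $f>7m/16$ the factor $9$ of [3] is smaller than $K$. The rule achieving (2) is tuned to $\epsilon/\sigma$, although the rules in Theorems 1(a) and 2 need only $f$. Our lower bounds allow arbitrary unit embeddings and concern rules that see only the embeddings. The minimax tail for the remaining pairs $(m,f)$ and an empirical study of PeelMAS are left open.

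## A Auxiliary Lemmas

In Appendices A–D, $H$ is a set of $h$ indices and $B$ is its complement, so $|B|=f$. Deterministic statements hold for every such $H$. In probabilistic statements, $H$ is a fixed set of benign agents.

**Lemma 1.** *Let $p$ be any probability vector. Put $z=\sum_kp_kx_k$ and $Q=\sum_kp_k\ell_k$, and define $\rho_k$ by (4). Then $\sum_kp_k\rho_k=1$ and $\rho_k\ge1/2$. Moreover,*

$$
\ell_k\le2\rho_kQ
$$

*whenever $\|z\|<1$ or $x_k=z$. In particular, this holds whenever $p_k>0$.*

*Proof.* Let $V=1-\|z\|^2=\sum_kp_k\|x_k-z\|^2$, and note that $Q=1-\langle z,x^*\rangle$.

Suppose $V=0$. Then every $\rho_k$ equals $1$, and $x_k=z$ whenever $p_k>0$. Since $x_k=z$ implies $\ell_k=Q$, all claims hold.

Suppose $V>0$. Averaging (4) gives $\sum_kp_k\rho_k=1$. Put $r=\|x_k-z\|$ and $s=\|x^*-z\|$. Expanding the squares gives

$$
2V\rho_k=V+r^2,\qquad 2Q=V+s^2.
$$

The first identity gives $\rho_k\ge1/2$. By the triangle inequality,

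$$
2V\ell_k\le V(r+s)^2=(V+r^2)(V+s^2)-(V-rs)^2\le4V\rho_kQ.\qquad∎
$$

Lemma 1 gives $\sum_kp_k\varphi_k\ge\sum_kp_k(1+\gamma(1-\rho_k))=1$. Therefore

$$
q_k\le p_k\varphi_k,\qquad p_k\le\frac1{m-b},\qquad\varphi_k\le1+\frac\gamma2. \tag{5}
$$

**Lemma 2 (Peeling Inequality).** *Let $w$ be the weights after Step I. Put $\nu_k=1-w_k$ and $M=\max_{k:w_k>0}\ell_k$. Then*

$$
\sum_{k\in H}\nu_k\ell_k\ge\Big(\frac b2-\nu(B)\Big)M, \tag{6}
$$

*and*

$$
\sum_{k=1}^mw_k\ell_k\le\sum_{k\in H}\ell_k. \tag{7}
$$

*Proof.* Consider one round, with minimizer $\lambda$ and $z=\sum_k\lambda_kx_k$. Let $M'$ be the largest loss of an index active in this round. The active set only shrinks, so $M'\ge M$.

Moving $z$ toward an active $x_k$ cannot shorten it, so $\langle x_k,z\rangle\ge\|z\|^2$. Apply Lemma 1 to $\lambda$. If $\|z\|<1$, every active $k$ has $\rho_k\le1$. If $\|z\|=1$, every active $k$ has $x_k=z$ and $\rho_k=1$. In both cases,

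$$
\sum_k\lambda_k\ell_k\ge M'/2.
$$

The indices in $B$ contribute at most $\lambda(B)M'$ to this sum. Since losses are nonnegative,

$$
\sum_{k\in H}\lambda_k\ell_k\ge\big(\tfrac12-\lambda(B)\big)_+M'\ge\big(\tfrac12-\lambda(B)\big)M.
$$

Multiply by the step size $\theta$ and sum over the rounds. The step sizes sum to $b$ and the vectors $\theta\lambda$ sum to $\nu$, so we obtain (6).

Next, $w(B)=f-\nu(B)\le b/2-\nu(B)$. By (6),

$$
\sum_{k\in B}w_k\ell_k\le w(B)M\le\sum_{k\in H}\nu_k\ell_k.
$$

Adding $\sum_{k\in H}w_k\ell_k$ to both sides gives (7). ∎

**Lemma 3.** *For $0<t\le1/2$, let $\psi_t(s)=\big(1+t(s-t)/\sigma^2\big)_+$. Under Assumption 1, every benign $k$ satisfies $\mathbb E\psi_t(\ell_k)\le3\tau(t)$.*

*Proof.* With $s_0=t-\sigma^2/t$, we have

$$
\mathbb E\psi_t(\ell_k)=\frac t{\sigma^2}\int_{s_0}^2\Pr(\ell_k>s)\,ds.
$$

For $s<1$, the integrand is at most $\tau(t)e^{-t(s-t)/\sigma^2}$. When $s>0$, this follows from Assumption 1 and $(s-t)^2\ge0$. When $s\le0$, the expression is at least $1$. For $s\ge1$, letting the threshold in Assumption 1 increase to $1$ shows that the integrand is at most $\tau(1)$.

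Writing $a=1/(2\sigma^2)$ and integrating gives

$$
\frac{\mathbb E\psi_t(\ell_k)}{\tau(t)}\le e-e^{-2at(1-t)}+2at\,e^{-a(1-t^2)}.
$$

The right side increases with $t$ on $(0,1/2]$. At $t=1/2$, it equals

$$
e+(a-e^{a/4})e^{-3a/4}\le e+\big(\tfrac{3a}4-1\big)e^{-3a/4}\le e+e^{-2}<3.\qquad∎
$$

## B Proof of Theorem 1

We bound the contributions of $I\in H$ and $I\in B$ separately.

**Part (a):** Here $m-b=g/2$ and $q_k=p_k\le2/g$. Thus

$$
\Pr(I\in H,\ L\ge\epsilon)\le\frac2g\sum_{k\in H}\Pr(\ell_k\ge\epsilon)\le K\tau(\epsilon).
$$

Let $\beta=\nu(B)\le f$. Then $\nu(H)=b-\beta\ge m/2$ and $b/2-\beta\ge g/4$. Define $\tilde\ell=\sum_{k\in H}\nu_k\ell_k/\nu(H)$. By (6),

$$
L\le M\le\frac{b-\beta}{b/2-\beta}\,\tilde\ell\le\frac{b-f}{b/2-f}\,\tilde\ell=\frac{2m}{g}\,\tilde\ell.
$$

This proves the first claim.

Put $t=g\epsilon/(2m)<1/2$. The function $\psi_t$ is nonnegative, nondecreasing, and convex, with $\psi_t(t)=1$. Hence, on every input,

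$$
\mathbf 1[M\ge\epsilon]\le\psi_t(\tilde\ell)\le\sum_{k\in H}\frac{\nu_k}{\nu(H)}\psi_t(\ell_k)\le\frac2m\sum_{k\in H}\psi_t(\ell_k).
$$

Lemma 3 gives $\Pr(M\ge\epsilon)\le6\tau(t)$. Since $q(B)\le2f/g$ on every input,

$$
\Pr(I\in B,\ L\ge\epsilon)\le\frac{12f}{g}\,\tau(t).
$$

**Part (b):** Put $t=\epsilon/K<1/2$ and $\bar\ell=\frac1h\sum_{k\in H}\ell_k$. For $b=2f$, inequality (7) gives $\sum_kp_k\ell_k\le K\bar\ell/2$. By Lemma 1, $\ell_k\le K\rho_k\bar\ell$ whenever $p_k>0$. If also $\ell_k\ge\epsilon$, then

$$
1-\rho_k\le\frac1{\rho_k}-1\le\frac{\bar\ell}{t}-1.
$$

Combining this with (5), for every $\gamma\ge0$ and every $k$,

$$
q_k\,\mathbf 1[\ell_k\ge\epsilon]\le p_k\big(1+\gamma(\bar\ell/t-1)\big)_+. \tag{8}
$$

For $\gamma=\gamma_\epsilon=t^2/\sigma^2$, the right side is $p_k\psi_t(\bar\ell)$. Since $p(B)\le f/g$, convexity and Lemma 3 give

$$
\Pr(I\in B,\ L\ge\epsilon)\le\frac fg\,\mathbb E\psi_t(\bar\ell)\le\frac{3f}{g}\,\tau(t).
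$$

By (5) and Assumption 1, $\Pr(I\in H,\ L\ge\epsilon)\le\frac hg(1+\gamma_\epsilon/2)\tau(\epsilon)$.

**Part (c):** Let $y=\gamma_\epsilon/2$, so that $\tau(\epsilon/K)=e^{-y}$. If $y\le m/(16f)$, then

$$
\tau\Big(\frac{g\epsilon}{2m}\Big)=e^{-y(1-f/m)^2}\le e^{-y+2yf/m}\le e^{1/8}e^{-y}.
$$

Since $12e^{1/8}<14$, part (a) gives (2).

Otherwise $h<16fy$. Also $\tau(\epsilon)=e^{-K^2y}\le e^{-4y}$. The first term in part (b) is then at most

$$
\frac{16f}{g}\,y(1+y)e^{-4y}\le\frac{16f}{g}\,(ye^{-2y})\,e^{-y}\le\frac8e\cdot\frac fg\,e^{-y}.
$$

The whole bound in part (b) is therefore below $(6f/g)e^{-y}$, which gives (2). ∎

## C Proof of Theorem 2

For $(b,\gamma)=(2f,0)$, we have $q_k=w_k/g$, so the first claim is (7). Taking expectations with $H$ benign gives the second. Finally, under Assumption 1,

$$
\mathbb E\ell_k=\int_0^2\Pr(\ell_k>s)\,ds\le\int_0^1\tau(s)\,ds+\tau(1)\le\sigma\sqrt{\pi/2}+\tau(1).\qquad∎
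$$

## D Proof of Theorem 3

Let $t=\epsilon/K<1/4$. Sum (8) over all $k$ with $\gamma=ht^2/\sigma^2$. Using $(1+s)_+\le e^s$ and independence, we obtain

$$
\Pr(L\ge\epsilon)\le\prod_{k\in H}\mathbb E\,e^{t(\ell_k-t)/\sigma^2}.
$$

Each factor equals

$$
\tau(t)^2+\frac t{\sigma^2}\int_0^2e^{t(s-t)/\sigma^2}\Pr(\ell_k>s)\,ds.
$$

The first term is at most $\tau(t)$. Since $e^{t(s-t)/\sigma^2}\tau(s)=\tau(t)\tau(s-t)$, the interval $[0,1]$ contributes at most $\sqrt{2\pi}\,(t/\sigma)\,\tau(t)$. The interval $[1,2]$ contributes at most $\tau(1)e^{t(2-t)/\sigma^2}$, which is at most $\tau(t)$ because $4t\le1$. As $t/\sigma=\sqrt{\gamma_\epsilon}$, the claim follows. ∎

## E Proof of Theorem 4

The first claim follows by summing (5) over the malicious agents. For the second, we use the triangle inequality as in [1]. If $L<\epsilon\le\Delta$, then

$$
\sqrt{1-\langle x_I,x^{\mathrm{tar}}\rangle}\ge\sqrt\Delta-\sqrt L>\sqrt\Delta-\sqrt\epsilon\ge0.
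$$

Squaring shows that the event in the theorem does not occur. ∎

## F Proof of Theorem 5

**Part (a):** A loss that equals $s$ with probability $\eta<\tau(s)$, and equals $0$ otherwise, satisfies Assumption 1.

First, with probability $\eta<\tau(\epsilon)$, let all agents report the same vector of loss $\epsilon$. Otherwise let them all report $x^*$. Every selection rule fails with probability $\eta$. Letting $\eta\uparrow\tau(\epsilon)$ gives the first lower bound.

Next consider the simplex input with $y=\epsilon/2$. On this input, the rule selects from some block $j$ with probability at least $1/N$. For a deterministic rule, this probability is $1$. Set $x^*=u_j(y)$, and let block $j$ be malicious and always report $a_j(y)$.

With probability $\eta<\tau(\epsilon/K_0)$, let all benign agents report their simplex vectors. Otherwise let them report $x^*$. By (3), Assumption 1 holds and $\Pr(L\ge\epsilon)\ge\eta/N$. For a deterministic rule, $\Pr(L\ge\epsilon)\ge\eta$.

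If $f$ divides $m$, there are exactly $h$ benign agents. Letting each make its choice independently produces the simplex input with probability $\eta^h$, so $\Pr(L\ge\epsilon)\ge\eta^h/N$. In each case, let $\eta\uparrow\tau(\epsilon/K_0)$.

**Part (b):** Choose $\alpha\in(0,\pi/2]$ with $1-\cos\alpha=h\mu/g$, and put $c_\pm=\cos\alpha\,v_0\pm\sin\alpha\,v_1$. Partition the agents uniformly at random into sets $P_-,P_0,P_+$ of sizes $f,g,f$. These sets report $c_-,v_0,c_+$, respectively. Draw an independent uniform sign $J$, set $x^*=c_J$, and declare $P_{-J}$ malicious.

The selected vector is independent of $J$, so

$$
\mathbb EL=1-\cos\alpha\;\mathbb E\langle x_I,v_0\rangle\ge1-\cos\alpha=h\mu/g.
$$

Hence some value of $(J,P_{-J})$ gives conditional expected loss at least $h\mu/g$. Conditioning on this value defines an instance. In it, each benign agent has loss $h\mu/g$ with probability $g/h$, and loss $0$ otherwise. Its expected loss is therefore $\mu$.

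For a deterministic rule, use the simplex input with $y=K_0\mu/2\le K_0/K\le1$. If the rule selects from block $j$, declare that block malicious and set $x^*=u_j(y)$. By (3), every benign loss is $\mu$ and $L=K_0\mu$.

**Part (c):** Fix $0<\sigma'<\sigma$. Let $Z=\min(Z_0,1/2)$, where $\Pr(Z_0\ge s)=e^{-s^2/2\sigma'^2}$ for $s\ge0$, and put $y=K_0Z/2\le1$. Independently draw a uniform block $J$ and a Haar-distributed orthogonal matrix $U$. Let each block $j$ report $Ua_j(y)$. Set $x^*=Uu_J(y)$ and declare block $J$ malicious.

Given $(Z,U)$, the input is fixed and $J$ is uniform. The rule therefore selects from block $J$ with conditional probability $1/N$. By (3),

$$
\mathbb EL=\Big(1-\frac1N+\frac{K_0}N\Big)\mathbb EZ=\frac{K_0}2\,\mathbb EZ.
$$

Given $(J,Z)$, the vector $x^*$ is uniform on the sphere. Hence $Z$ is independent of $(J,x^*)$. Every benign loss equals $Z$, so conditioning on almost any value of $(J,x^*)$ gives an instance satisfying Assumption 1. One such instance has expected loss at least

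$$
\frac{K_0}2\,\mathbb EZ=\frac{K_0}2\int_0^{1/2}e^{-s^2/2\sigma'^2}\,ds.
$$

Letting $\sigma'\uparrow\sigma$ completes the proof. ∎
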